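# When non-metric fitting functionals beat all norms: saturation of variational regularization under small rotations of the operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tikhonov regularization with least squares fitting saturates at the rate $\delta^{2/3}$. We ask what can be gained by an arbitrary fitting functional that has to serve all small rotations $UA$ of a compact injective Hilbert space operator $A$. The penalty is the squared norm, the parameter is chosen optimally, and the solution is a nonzero element of the range of $A^*A$ other than a singular vector. For every $A$ we determine the logarithm of the best possible gain up to constants. The rate $o(\delta^{2/3})$ is attainable if and only if $[\sigma,2\sigma]$ contains $o(\ln(1/\sigma))$ singular values. For singular values $\sigma_k\asymp e^{-bk}$ all norms saturate at $\delta^{2/3}$, whereas a convex non-metric functional attains $\delta^{2/3}\exp(-c\sqrt{\ln(1/\delta)})$. This is optimal up to the value of $c$.

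## 1 Introduction

Variational regularization approximates the solution of an ill-posed equation $Fx=y$ from noisy data $z$ by minimizing $S(Fx,z)+\alpha\Omega(x)$. Flemming [5] developed a convergence theory in which the fitting functional $S$ is almost arbitrary and only loosely tied to the way noise is measured. The rates in his examples are derived by comparing $S$ with a norm. This suggests a question: can the freedom to leave the class of norms ever buy a better rate?

The benchmark is the saturation theorem of Groetsch [7], see also [4, 14] and, for nonlinear equations, [10]. With Hilbert space norms in both terms, no parameter choice yields the rate $o(\delta^{2/3})$ in the noise level $\delta$ unless the solution is zero. Rates up to this order are known for Banach space norms [6] and for the Kullback–Leibler divergence and other convex fitting functionals [13]. One can go further by iterating the method [15], or by building the operator into the fitting norm [9]. The results closest to ours are the saturation theorems in [2] for such weighted methods, which treat specific families of filters. Lower bounds over all convex penalties have been studied in high-dimensional regression with random designs [16].

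Weighted norms show that the question needs a restriction: $S$ must not be tailored to the exact operator. We impose a mild one. The functional may be designed for a given operator $A$, but it has to work for all $F=UA$ with $U$ orthogonal and close to the identity. These operators share their singular values and source conditions, and least squares performs equally well on all of them.

We work with $\Omega(x)=\|x\|^2$, the best choice of $\alpha$, and nonzero solutions in the range of $A^*A$ that are not singular vectors. Then all norms saturate at $\delta^{2/3}$, provided $\inf_k\sigma_{k+1}/\sigma_k>0$. General fitting functionals behave differently, and we bound their best rate from both sides by one spectral quantity. For $\sigma_k\asymp\exp(-bk^\gamma)$ they beat all norms in order exactly if $\gamma>1/2$. The reason is that $\alpha$ can select, besides the amount of smoothing, one of polynomially many corrections of the data. This helps precisely when few singular values lie near $\delta^{1/3}$.

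Three ideas in the proofs come from elsewhere. Comparing minimizers along cycles is the method of revealed preference theory [1]. Finding approximate orbits by concentration of measure goes back to Gromov and Milman [8]. Convex functions with prescribed sublevel sets go back to de Finetti and Fenchel. Torralba, and later Bolte and Pauwels, used them to produce Tikhonov paths of infinite length, see [3].

Section 2 contains the lower bounds, the construction, and the main result, Theorem 2.13. Section 3 gives examples, including a fitting functional that does not depend on the operator at all. Open questions are collected in Section 4.

## 2 A general theory

After fixing the setting we prove lower bounds, first for norms and then for arbitrary fitting functionals. We then construct functionals which match the latter bound.

### 2.1 Setting and assumptions

Let $X$ and $Y$ be real, separable, infinite-dimensional Hilbert spaces. Let $A:X\to Y$ be linear, compact, and injective, with singular values $\sigma_1\ge\sigma_2\ge\dots$, always counted with multiplicity. Put $B:=A^*A$. We fix a solution $x^\dagger$, write $y^0:=Ax^\dagger$, and assume the following throughout.

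**Assumption 2.1.**

(i) $x^\dagger=Bv$ for some $v\in X$.

(ii) $x^\dagger$ and $Bx^\dagger$ are linearly independent.

A *fitting functional* is any map $S:Y\times Y\to[0,\infty]$. A *regularized solution* for an operator $F$ and data $z$ is a minimizer, with finite value, of
$$S(Fx,z)+\alpha\|x\|^2 \tag{2.1}$$
for some $\alpha>0$. Let $d_S(F,z)$ be the infimum of $\|x-x^\dagger\|$ over all regularized solutions, with $\inf\emptyset=\infty$. Define
$$\mathcal A_\eta:=\{UA:\ U:Y\to Y\text{ orthogonal},\ \|U-I\|\le\eta\},$$
$$E_S(\delta,\eta):=\sup\{d_S(F,z):\ F\in\mathcal A_\eta,\ \|z-Fx^\dagger\|\le\delta\}.$$

**Definition 2.2.** $S$ is of *norm type* if $S(y,z)=\phi(\|y-z\|_*)$, where $\phi:[0,\infty)\to[0,\infty]$ is nondecreasing and $\|\cdot\|_*$ is a norm on a subspace of $Y$. We set $S(y,z)=\infty$ if $y-z$ lies outside this subspace. Both $\phi$ and the norm may depend on $z$.

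Let $E(\delta,\eta)$ be the infimum of $E_S(\delta,\eta)$ over all $S$, and let $E_{\rm norm}(\delta,\eta)$ be the infimum over all $S$ of norm type. Lower bounds for these quantities cover every parameter choice rule, and also functionals depending on $\delta$, $\eta$, $A$, and $x^\dagger$. The classical least squares estimate gives $E\le E_{\rm norm}=O(\delta^{2/3})$.

**Remark 2.3.** Item (ii) is needed for the lower bounds on $E$. If $Bx^\dagger=\lambda x^\dagger$, then $S(y,z)=\|y-2z\|^2$ and $\alpha=\lambda$ give the error $O(\delta)$.

For $0<\delta<1$ put
$$L:=\ln\frac1\delta,\qquad n(\delta,t):=\#\{k:\ e^{-t}\delta^{1/3}\le\sigma_k\le e^t\delta^{1/3}\},$$
$$\Lambda=\Lambda(\delta):=\sup\{t\ge0:\ t\,(1+n(\delta,t))\le L\}.$$
Then $0<\Lambda\le L$, and monotonicity of $n(\delta,\cdot)$ gives
$$\Lambda\,n(\delta,t)\le L\quad\text{for }t<\Lambda. \tag{2.2}$$
Unless stated otherwise, constants, including those in $O(\cdot)$ and $\asymp$, depend only on $B$ and $x^\dagger$.

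### 2.2 Lower bounds

We construct many operators for which the single data element $y^0$ is admissible. Let $\delta,\eta,\varepsilon>0$ and $R\ge R_0$, where the constant $R_0\ge2$ will be enlarged finitely often. Let $N$ be the number of singular values in
$$[\sigma_-,\sigma_+]:=\Big[\max\Big\{R\sqrt\varepsilon,\frac{R^2\varepsilon}{\eta}\Big\},\ \frac{\delta}{R\varepsilon}\Big]. \tag{2.3}$$
Within the span of the corresponding eigenvectors of $B$, let $W$ be the subspace of all $p$ for which $p$, $Bp$, and $B^{-1}p$ are orthogonal to $x^\dagger$. Then $\dim W\ge N-3$. For $\zeta=(p,q)$ and $\zeta'=(p',q')$ in $W\times W$ write
$$|\zeta|^2:=\|p\|^2+\|q\|^2,\qquad\omega(\zeta,\zeta'):=\langle p,q'\rangle-\langle q,p'\rangle .$$

**Lemma 2.4.** *There are a constant $M\ge1$ and finite rank operators $D_\zeta$ on $X$, linear in $\zeta\in W\times W$, such that the following holds for $|\zeta|,|\zeta'|\le R\varepsilon$.*

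(i) *We have $\|D_\zeta\|\le1$, $F_\zeta:=Ae^{D_\zeta}\in\mathcal A_\eta$, and $\|F_\zeta x^\dagger-y^0\|\le\delta$.*

(ii) *If $\|x-x^\dagger\|\le\varepsilon$, then $x':=e^{-D_{\zeta'}}e^{D_\zeta}x$ satisfies $F_{\zeta'}x'=F_\zeta x$ and*
$$\|x'\|^2\le\|x\|^2+\omega(\zeta,\zeta')+M(\varepsilon^2+|\zeta-\zeta'|^2).$$

*Proof.* We may assume $W\ne\{0\}$, so that $\sigma_-\le\sigma_1$. Put $b_1:=x^\dagger/\|y^0\|^2$ and $\kappa:=\langle b_1,x^\dagger\rangle>0$. By Assumption 2.1(ii) there is $b_2$ with $\langle b_2,x^\dagger\rangle=1$ and $\langle b_2,Bx^\dagger\rangle=0$. Define
$$D_\zeta h:=\langle Bb_1,h\rangle p-\langle Bp,h\rangle b_1+\langle Bb_2,h\rangle B^{-1}q-\langle q,h\rangle b_2 .$$
For all $\zeta\in W\times W$ we have
$$D_\zeta x^\dagger=p,\qquad D_\zeta^*x^\dagger=-(q+\kappa Bp),\qquad\|D_\zeta\|\le\frac{C|\zeta|}{\sigma_-^2}\le\frac{C|\zeta|}{R^2\varepsilon}. \tag{2.4}$$
Moreover $AD_\zeta=K_\zeta A$ with the skew-adjoint operator
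$$K_\zeta y:=\langle Ab_1,y\rangle Ap-\langle Ap,y\rangle Ab_1+\langle Ab_2,y\rangle AB^{-1}q-\langle AB^{-1}q,y\rangle Ab_2 .$$
Thus $F_\zeta=e^{K_\zeta}A$, where $e^{K_\zeta}$ is orthogonal and $\|e^{K_\zeta}y-y\|\le\|K_\zeta y\|$ for all $y$. For $|\zeta|\le R\varepsilon$ we have
$$\|D_\zeta\|\le\frac CR,\qquad\|K_\zeta\|\le\frac{C|\zeta|}{\sigma_-}\le\frac{C\eta}R,\qquad\|K_\zeta y^0\|=\|Ap\|\le\sigma_+R\varepsilon=\delta .$$
This proves (i) for large $R_0$.

For $|s|\le1$ and $\|x-x^\dagger\|\le\varepsilon$, the exponential series and (2.4) give
$$e^{sD_\zeta}x=x^\dagger+sp+O(\varepsilon),\qquad e^{-sD_\zeta^*}x=x^\dagger+s(q+\kappa Bp)+O(\varepsilon). \tag{2.5}$$
The constants do not depend on $R$, since $\|D_\zeta\|\,|\zeta|\le C\varepsilon$. Put $\Delta:=\zeta-\zeta'$. Differentiating $s\mapsto e^{-sD_{\zeta'}}e^{sD_\zeta}x$ yields
$$x'-x=\int_0^1e^{-sD_{\zeta'}}D_\Delta e^{sD_\zeta}x\,ds .$$
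Write $e^{sD_\zeta}x=x^\dagger+h_s$ and $e^{-sD_{\zeta'}^*}x^\dagger=x^\dagger+g_s$. Both $h_s$ and $g_s$ are $O(R\varepsilon)$. Hence (2.4) gives $\|x'-x\|\le C|\Delta|$, $\langle g_s,D_\Delta h_s\rangle=O(\varepsilon|\Delta|)$, and $\langle x^\dagger,D_\Delta x^\dagger\rangle=0$. With (2.5) we obtain
$$\begin{aligned}2\langle x^\dagger,x'-x\rangle&=2\int_0^1\big(\langle g_s,D_\Delta x^\dagger\rangle+\langle D_\Delta^*x^\dagger,h_s\rangle\big)ds+O(\varepsilon|\Delta|)\\&=\langle q'+\kappa Bp',p-p'\rangle-\langle q-q'+\kappa B(p-p'),p\rangle+O(\varepsilon|\Delta|)\\&=\omega(\zeta,\zeta')-\langle q-q'+\kappa B(p-p'),p-p'\rangle+O(\varepsilon|\Delta|).\end{aligned}$$
Since $\|x'\|^2-\|x\|^2=2\langle x^\dagger,x'-x\rangle+O(\varepsilon|\Delta|+|\Delta|^2)$, assertion (ii) follows. □

We will mostly use the parameters
$$R=e^t,\qquad\varepsilon=\delta^{2/3}e^{-4t},\qquad\eta\ge\delta^{1/3},\qquad t\ge t_0:=\ln R_0 . \tag{2.6}$$
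The interval (2.3) then contains $[e^{-t}\delta^{1/3},e^t\delta^{1/3}]$, so that $N\ge n(\delta,t)$.

**Theorem 2.5 (saturation of norms).** *If $\eta\ge\delta^{1/3}$, $t\ge t_0$, and $n(\delta,t)\ge4$, then $E_{\rm norm}(\delta,\eta)\ge\delta^{2/3}e^{-4t}$. In particular, if $\inf_k\sigma_{k+1}/\sigma_k>0$, then $E_{\rm norm}(\delta,\eta)\asymp\delta^{2/3}$ for small $\delta$ and $\eta\ge\delta^{1/3}$.*

*Proof.* Use (2.6). Since $W\neq\{0\}$, we can choose $\zeta=(p,p)$ with $|\zeta|=R\varepsilon$. Put $D:=D_\zeta$. Let $S$ be of norm type, and suppose that $x_\pm$ are regularized solutions for $F_{\pm\zeta}$ and $y^0$ with $\|x_\pm-x^\dagger\|\le\varepsilon$. By (2.5),
$$r_\pm:=e^{\pm D}x_\pm-x^\dagger=\pm p+O(\varepsilon),\qquad g_\pm:=e^{\mp D^*}x_\pm=x^\dagger\pm(p+\kappa Bp)+O(\varepsilon).$$
For large $R_0$ this implies
$$\pm\langle g_+-g_-,r_\pm\rangle\ge R^2\varepsilon^2-CR\varepsilon^2>0. \tag{2.7}$$
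The residuals are $F_{\pm\zeta}x_\pm-y^0=Ar_\pm\neq0$, so $\tau_\pm:=\|Ar_\pm\|_*\in(0,\infty)$.

Because $\phi$ is nondecreasing, $r_\pm$ minimizes $r\mapsto\|e^{\mp D}(x^\dagger+r)\|^2$ on the convex set $\{r:\|Ar\|_*\le\tau_\pm\}$. This set contains $\tau_\pm r_\mp/\tau_\mp$, and the gradient at $r_\pm$ is $2g_\pm$. Therefore $\langle g_\pm,r_\mp/\tau_\mp-r_\pm/\tau_\pm\rangle\ge0$. Adding the two inequalities gives
$$\langle g_+-g_-,\ r_-/\tau_--r_+/\tau_+\rangle\ge0,$$
which contradicts (2.7). If $\inf_k\sigma_{k+1}/\sigma_k>0$, one value of $t$ serves for all small $\delta$. □

For a fixed norm the unfavourable operator need not change with $\delta$.

**Corollary 2.6.** *Let $\inf_k\sigma_{k+1}/\sigma_k>0$, and let $S$ be of norm type and lower semi-continuous on $Y\times Y$. Let $\mathcal G$ be the group of orthogonal $U$ with $U-I$ compact, in the norm topology. For all $U\in\mathcal G$ outside a meagre set,*
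$$\limsup_{\delta\to0}\ \delta^{-2/3}\sup_{\|z-UAx^\dagger\|\le\delta}d_S(UA,z)>0 .$$

*Proof.* For large $l$ let $\varepsilon_l$ and $K_l:=K_\zeta$ be the objects of the last proof for $\delta=2^{-l}$, $\eta=\delta^{1/3}$, and a fixed $t$. Then $\|K_l\|\to0$. Let $\mathcal H_k$ be the set of $U\in\mathcal G$ with $d_S(UA,Ue^{\pm K_l}y^0)<\varepsilon_l$ for both signs and all $l\ge k$. These data have noise level $2^{-l}$, so it suffices to show that each $\mathcal H_k$ is meagre.

By compactness of $A$, the minimal value of (2.1) for these operators and data is lower semi-continuous in $(U,\alpha)$. Being a minimizer is therefore a Borel condition on $(U,\alpha,x)$. So $\mathcal H_k$ is an analytic subset of the Polish group $\mathcal G$ and has the Baire property [11, Theorem 21.6]. If it were not meagre, $\mathcal H_k^{-1}\mathcal H_k$ would be a neighbourhood of $I$ by Pettis' theorem [11, Theorem 9.9]. For large $l$ there would then be a $U$ with both $Ue^{K_l}$ and $Ue^{-K_l}$ in $\mathcal H_k$. Hence $d_S(Ue^{\pm K_l}A,Uy^0)<\varepsilon_l$ for both signs. The last proof, applied to the norm type functional $S(U\,\cdot,U\,\cdot)$, excludes this. □

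For general $S$ two operators are not enough, and we need a combinatorial lemma. On $\mathbb C^n$ put $\omega(\zeta,\zeta'):=\operatorname{Im}\sum_k\bar\zeta_k\zeta'_k$. This agrees with the earlier definition for $\zeta=p+iq$.

**Lemma 2.7.** *For each $M\ge1$ there are $c,n_0,R_1>0$ with the following property. Let $n\ge n_0$ and $R\ge R_1$. Let $f,H$ be real functions on $\{\zeta\in\mathbb C^n:|\zeta|\le R\}$ such that $f(\zeta)\le f(\zeta')$ implies*
$$H(\zeta')\le H(\zeta)+\omega(\zeta,\zeta')+M(1+|\zeta-\zeta'|^2). \tag{2.8}$$
*Then $1+\sup H-\inf H\ge R^{cn}$.*

*Proof.* We may assume that $H$ is bounded. Fix an integer $m\ge20M$ and put $\theta:=e^{-2\pi i/m}$. For unit vectors $g$,
$$\omega(g,\theta g)+M|g-\theta g|^2\le-\sin\frac{2\pi}m+\frac{4\pi^2M}{m^2}\le-\frac2m .$$
So there is $\rho\in(0,1/4)$, depending only on $M$, such that
$$\omega(u,u')+M(\rho^2+|u-u'|^2)\le-\frac1m\quad\text{if }|u-g|\le3\rho,\ |u'-\theta g|\le3\rho. \tag{2.9}$$

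Equip $\Gamma:=n^{-1/2}\{1,\theta,\dots,\theta^{m-1}\}^n$ with the uniform probability $\mathbb P$, and put $\beta:=\exp(-n\rho^4/32)$. McDiarmid's inequality [12] states that if changing one coordinate changes $\psi:\Gamma\to\mathbb R$ by at most $4/n$, then each of the events $\pm(\psi-\mathbb E\psi)\ge t$ has probability at most $e^{-nt^2/8}$. Apply it to $\psi=\operatorname{dist}(\cdot,\Gamma')^2$ and $t=\rho^2/2$, where $\Gamma'\subset\Gamma$. If $\mathbb P(\Gamma')>\beta$, the lower tail forces $\mathbb E\psi<\rho^2/2$. The upper tail then gives
$$\mathbb P(\Gamma')>\beta\quad\Longrightarrow\quad\mathbb P\{\operatorname{dist}(\cdot,\Gamma')>\rho\}\le\beta. \tag{2.10}$$

For a ball $Q(w,r):=\{\zeta:|\zeta-w|\le2r\}$ in the domain of $H$, put $H_w:=H-\omega(w,\cdot)$. This function satisfies (2.8) with $\omega(\zeta-w,\zeta'-w)$ in place of $\omega(\zeta,\zeta')$. Let $\nu(w,r)\ge1$ be the least number of closed intervals of length $r^2$ that cover $H_w(Q(w,r))$. For $g\in\Gamma$ the ball $Q_g:=Q(w+rg,\rho r)$ lies in $Q(w,r)$. We claim that, for large $n$ and $r\ge1/\rho$,
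$$\mathbb E_g\,\nu(w+rg,\rho r)\le\sqrt\beta\,\nu(w,r). \tag{2.11}$$

Let $J$ be an interval of a minimal cover. Let $\Gamma_J$ be the set of $g$ for which some $\zeta_g\in Q_g$ satisfies $H_w(\zeta_g)\in J$. Fix such points and order $\Gamma_J$ by increasing $f(\zeta_g)$.

Suppose that $\mathbb P(\Gamma_J)\ge2(m+2)\beta$. Since $\beta m^n\ge1$, the set $\Gamma_J$ contains consecutive blocks $\Gamma_0,\dots,\Gamma_{m+1}$, each of probability greater than $\beta$. Multiplication by $\theta$ preserves $\mathbb P$, and $(m+2)\beta<1$ for large $n$. By (2.10) there are thus $g\in\Gamma$ and $g_j\in\Gamma_j$ with $|g_j-\theta^jg|\le\rho$ for all $j$. Along the points $\zeta_{g_0},\dots,\zeta_{g_{m+1}}$ the function $f$ is nondecreasing, and $|(\zeta_{g_j}-w)/r-\theta^jg|\le3\rho$. By (2.8) and (2.9), $H_w$ drops by at least $r^2/m$ in each of the $m+1$ steps. This is impossible within $J$. Hence $\mathbb P(\Gamma_J)<2(m+2)\beta$.

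On $Q_g$ the difference $H_{w+rg}-H_w=-r\,\omega(g,\cdot)$ varies by at most $4\rho r^2\le r^2$. So the values of $H_{w+rg}$ on $Q_g\cap H_w^{-1}(J)$ are covered by at most $3\rho^{-2}$ intervals of length $(\rho r)^2$. Summing over $J$ bounds the left side of (2.11) by $6(m+2)\rho^{-2}\beta\,\nu(w,r)$. This proves the claim.

Start with $(w,r)=(0,R/2)$ and pass repeatedly to the ball $Q_g$ with the smallest $\nu$. Estimate (2.11) applies $k:=\lfloor\ln(R/2)/\ln(1/\rho)\rfloor$ times. Thus
$$\beta^{-k/2}\le\nu(0,R/2)\le1+\sup H-\inf H,$$
and the assertion follows. □

**Proposition 2.8.** *There are constants $N_0,C$ with the following property. If $E(\delta,\eta)<\varepsilon\le1/2$ and $R\ge R_0$, then the number $N$ of singular values in (2.3) satisfies*
$$(N-N_0)\ln R\le C\ln(1/\varepsilon).$$

*Proof.* Let $R_0\ge R_1$ and $N_0:=n_0+3$. We may assume $\dim W\ge n_0$. Take $S$ with $E_S(\delta,\eta)<\varepsilon$. By Lemma 2.4(i), for each $|\zeta|\le R$ there is a regularized solution $x_\zeta$ for $F_{\varepsilon\zeta}$ and $y^0$ with $\|x_\zeta-x^\dagger\|\le\varepsilon$. Let $\alpha_\zeta$ be its parameter and put
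$$f(\zeta):=S(F_{\varepsilon\zeta}x_\zeta,y^0),\qquad H(\zeta):=\|x_\zeta\|^2/\varepsilon^2 .$$
Apply Lemma 2.4(ii) to $x_\zeta$ and the points $\varepsilon\zeta,\varepsilon\zeta'$. For the resulting $x'$, minimality of $x_{\zeta'}$ gives
$$f(\zeta')+\alpha_{\zeta'}\|x_{\zeta'}\|^2\le f(\zeta)+\alpha_{\zeta'}\|x'\|^2 .$$
So $f(\zeta)\le f(\zeta')$ implies $\|x_{\zeta'}\|\le\|x'\|$, and hence (2.8). Since $\sup H-\inf H\le C/\varepsilon$, Lemma 2.7 completes the proof. □

**Remark 2.9.** If $\alpha$ may depend on $\delta$ and $z$ but not on $F$, the lower bound of Theorem 2.5 holds for every $S$. Indeed, if the error were at most $\varepsilon$, the minimal value of (2.1) for $F_{\varepsilon\zeta}$ and $y^0$, divided by $\alpha\varepsilon^2$, would satisfy (2.8) for all pairs. Take $R\ge1/\rho$ and a unit vector $g$. Summing around the closed polygon $(R\theta^jg)_j$ and using (2.9) gives $0\le-R^2$.

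### 2.3 Construction of fitting functionals

The sublevel sets of a norm are concentric. We now let their centres run through prescribed finite sets.

**Lemma 2.10.** *Let $\mathcal C_l\subset Y$, $l\in\mathbb N$, be finite sets with*
$$\sum_{w\in\mathcal C_l}\|w\|\le2^{-5l/6}\quad\text{for all large }l. \tag{2.12}$$
*Then there is a convex, 1-Lipschitz function $s:Y\to[0,\infty)$ with $s(0)=0$ and the following properties.*

(i) *$s(u_k)\to0$ implies $\|u_k\|\to0$.*

(ii) *For all large $j$, all $l\in[4j/3,2j]$, and all $w\in\mathcal C_l$, some closed ball with centre $w$ and radius in $[2^{-j},2^{1-j}]$ equals $\{s\le\tau\}$ for some $\tau>0$.*

*Proof.* The norms of the elements of all $\mathcal C_l$ with $4j/3\le l\le2j$ sum to $O(2^{-10j/9})$. For large $j$, a polygonal path from $0$ through all these points and back to $0$ therefore has length less than $2^{-j}$. Attach to its vertices radii decreasing from $2^{1-j}$ to $2^{-j}$, so that each decrement exceeds the length of the corresponding edge.

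Concatenating these paths gives closed balls $V_i$ with centres $w_i$ and radii $1/2\ge r_i\downarrow0$ such that
$$\gamma_i:=r_i-r_{i+1}-\|w_i-w_{i+1}\|>0 .$$
The ball $V_i'$ with centre $w_i$ and radius $r_i-\gamma_i$ satisfies $V_{i+1}\subset V'_i\subset V_i$. All these balls contain $0$. Put $\lambda_1:=1$, $\lambda_{i+1}:=\lambda_i\gamma_i$, and
$$s(u):=\sup_i\lambda_i\operatorname{dist}(u,V'_i).$$
This function is convex and 1-Lipschitz, and $s(0)=0$.

Let $u\in V_i$. The terms with index below $i$ vanish, the $i$-th term is at most $\lambda_{i+1}$, and later terms are at most $\lambda_{i+1}\|u\|\le\lambda_{i+1}$. If $u\notin V_i$, the $i$-th term exceeds $\lambda_{i+1}$. Thus $V_i=\{s\le\lambda_{i+1}\}$, which proves (i) and (ii). □

We call $S(y,z):=s(y-z)$ the functional *generated by* $(\mathcal C_l)$. It is not symmetric as soon as one of the centres is nonzero. It satisfies the hypotheses of [5, Proposition 2.3] for the weak topology, so the existence, stability, and convergence theorems of [5] apply. The minimizer of (2.1) is unique by strict convexity.

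**Proposition 2.11.** *Let $S$ be generated by $(\mathcal C_l)$. Let $\delta=2^{-l}$ be sufficiently small, $1\le G\le\delta^{-1/20}$, and $F^*F=B$. Let $P$ be the orthogonal projection onto the span of the left singular vectors of $F$ with $G^{-3}\le\sigma_k/\delta^{1/3}\le G^3$. Let $z=Fx^\dagger+\xi$ with $\|\xi\|\le\delta$. If some $w\in\mathcal C_l$ satisfies*
$$\|w\|\le2G\delta,\qquad\|P(\xi+w)\|\le\delta/G^2, \tag{2.13}$$
*then $d_S(F,z)\le C\delta^{2/3}/G$. The threshold for $\delta$ does not depend on $G$, $F$, or $z$.*

*Proof.* Put $a_0:=\delta^{2/3}/G$. For $a\in[a_0/2,5a_0]$ consider the least squares Tikhonov solution for the corrected data,
$$x_a:=(B+aI)^{-1}F^*(z+w).$$
For singular values outside the band of $P$ we have
$$\frac{\sigma_k}{\sigma_k^2+a}\le\max\Big\{\frac{\delta^{1/3}}{G^3a},\frac1{G^3\delta^{1/3}}\Big\}\le\frac2{G^2\delta^{1/3}}.$$
With Assumption 2.1(i) and (2.13) this gives
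$$\|x_a-x^\dagger\|\le a\|v\|+\frac{\delta}{2G^2\sqrt a}+\frac{6G\delta}{G^2\delta^{1/3}}\le\frac{C\delta^{2/3}}G. \tag{2.14}$$
It remains to show that one of these $x_a$ is a regularized solution for $S$ and the original data $z$.

The residual is
$$z+w-Fx_a=aF(B+aI)^{-1}Bv+a(FF^*+aI)^{-1}(\xi+w).$$
The last term has norm at most $3G\delta=o(a_0)$. Hence the residual has norm $a\|Av\|(1+o(1))$ as $\delta\to0$, uniformly in all other quantities.

Choose $j$ with $a_0\|Av\|\le2^{-j}<2a_0\|Av\|$. For small $\delta$ we have $\delta^{3/4}\le2^{-j}\le\delta^{1/2}$, that is, $4j/3\le l\le2j$. Lemma 2.10 provides $\tau>0$ and $r\in[a_0\|Av\|,4a_0\|Av\|]$ such that
$$s(Fx-z)\le\tau\iff\|Fx-z-w\|\le r .$$
By continuity, some $a\in[a_0/2,5a_0]$ has residual norm exactly $r$. Then $x_a$ minimizes $\|x\|^2$ subject to $s(Fx-z)\le\tau$.

Since $\|\xi+w\|<r$, the point $Fx^\dagger-z$ is interior to $\{s\le\tau\}$. Convexity and $s(0)=0$ then give $s(Fx^\dagger-z)<\tau$, which is Slater's condition. So $x_a$ minimizes $\|x\|^2+\lambda s(Fx-z)$ for some Lagrange multiplier $\lambda\ge0$. By (2.14) we have $x_a\ne0$, hence $\lambda>0$. Take $\alpha=1/\lambda$. □

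**Remark 2.12.** We will choose the sets $\mathcal C_l$ as nets. By comparing volumes, a ball of radius $r$ in an $n$-dimensional space contains an $h$-net with at most $(1+2r/h)^n$ points.

### 2.4 Convergence rates

We can now prove the main result. It needs no assumption on the decay of the singular values.

**Theorem 2.13 (best rate).** *Let Assumption 2.1 hold. There is a convex, Lipschitz continuous fitting functional $S_*$, depending only on $A$, such that for all sufficiently small $\delta$ and all $\eta\in[\delta^{1/3},1]$*
$$\delta^{2/3}e^{-C(1+\Lambda(\delta))}\le E(\delta,\eta)\le E_{S_*}(\delta,\eta)\le C\,\delta^{2/3}e^{-\Lambda(\delta)/20}.$$
*In particular, for fixed $\eta\in(0,1]$ we have $E(\delta,\eta)=o(\delta^{2/3})$ if and only if*
$$\#\{k:\sigma\le\sigma_k\le2\sigma\}=o\big(\ln(1/\sigma)\big)\quad\text{as }\sigma\to0. \tag{2.15}$$

*Proof.* For the lower bound use (2.6). If $E(\delta,\eta)<\delta^{2/3}e^{-4t}$, Proposition 2.8 gives
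$$t\,(1+n(\delta,t))\le C_0(L+t) \tag{2.16}$$
with a constant $C_0$. Take $t:=C_1(1+\Lambda)$ with $C_1:=\max\{1,t_0,2C_0\}$. By the definition of $\Lambda$,
$$t\,(1+n(\delta,t))\ge C_1(1+\Lambda)\big(1+n(\delta,1+\Lambda)\big)>2C_0L .$$
This contradicts (2.16) if $t\le L$. If $t>L$, then (2.16) implies $n(\delta,L)\le2C_0$. That is false for small $\delta$, because $n(\delta,L)$ counts the singular values in $[\delta^{4/3},\delta^{-2/3}]$.

For the upper bound first let $\delta=2^{-l}$ and $G:=e^{\Lambda/20}\le\delta^{-1/20}$. If $G<5$, put $\mathcal C_l:=\{0\}$. Otherwise let $Y_l$ be the span of the left singular vectors of $A$ with $G^{-3}\le\sigma_k/\delta^{1/3}\le G^3$. By (2.2), its dimension $n$ satisfies $\Lambda n\le L$. Let $\mathcal C_l$ be a $\delta G^{-2}$-net in the ball of radius $2\delta$ about $0$ in $Y_l$, with
$$\#\mathcal C_l\le(1+4G^2)^n\le G^{3n}\le\delta^{-3/20}.$$
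The norms of its elements sum to at most $2\delta^{17/20}$, so (2.12) holds. Let $S_*$ be generated by $(\mathcal C_l)$.

If $G<5$, Proposition 2.11 with $w=0$ and with $1$ in place of $G$ gives the assertion. Let $G\ge5$ and $F=UA\in\mathcal A_1$. Then $P$ projects onto $UY_l$, and for $u\in Y_l$
$$\|Pu\|\,\|u\|\ge\langle u,Uu\rangle=\|u\|^2-\tfrac12\|Uu-u\|^2\ge\tfrac12\|u\|^2 .$$
So $P:Y_l\to UY_l$ is bijective, with inverse of norm at most $2$. For $\|\xi\|\le\delta$ there is thus $u\in Y_l$ with $\|u\|\le2\delta$ and $Pu=-P\xi$. A nearest net point satisfies (2.13), and Proposition 2.11 applies.

If $2^{-l-1}<\delta\le2^{-l}$, then $n(2^{-l},t-1)\le n(\delta,t)$ for $t\ge1$, whence $\Lambda(2^{-l})\ge\Lambda(\delta)-1$. Since $E_{S_*}$ is monotone in $\delta$, the bound extends to all small $\delta$.

Finally, $\Lambda(\delta)\to\infty$ if and only if $n(\delta,t)=o(L)$ for every fixed $t$, and this is equivalent to (2.15). □

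**Remark 2.14.** As in the classical saturation theorem, $d_S$ refers to the best parameter. If $x^\dagger\in\mathcal R(B^\mu)$ with $\mu>1$, a rule that does not use $x^\dagger$ is available. Let $\hat x$ be the spectral cut-off solution with threshold $\delta^{1/(2\mu+1)}$, whose error is $O(\delta^{2\mu/(2\mu+1)})$. Choose $\alpha$ so that the distance from the minimizer of (2.1) to $\hat x$ is minimal up to $\delta$. By the triangle inequality the error is at most $E_{S_*}(\delta,\eta)+O(\delta^{2\mu/(2\mu+1)})$. This retains the upper bound whenever $\Lambda=o(L)$.

## 3 Examples

We evaluate the bounds for severely ill-posed equations and show that the fitting functional can then be chosen without knowing the operator. Afterwards we examine rotations smaller than $\delta^{1/3}$.

### 3.1 Severely ill-posed equations

**Proposition 3.1.** *Let $\sigma_k\asymp\exp(-bk^\gamma)$ with $b,\gamma>0$, and let $\delta^{1/3}\le\eta\le1$. As $\delta\to0$ the following holds.*

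(i) *If $\gamma\le1/2$, then $E\asymp E_{\rm norm}\asymp\delta^{2/3}$.*

(ii) *If $\gamma>1/2$, then $E_{S_*}/E_{\rm norm}\to0$ and*
$$\ln\frac{\delta^{2/3}}{E}\asymp\ln\frac{\delta^{2/3}}{E_{S_*}}\asymp\Big(\ln\frac1\delta\Big)^{1-\frac1{2\gamma}}.$$
*If in addition $\gamma\le1$, then $E_{\rm norm}\asymp\delta^{2/3}$.*

*Proof.* The number $n(\delta,t)$ counts the $k$ with $|bk^\gamma-L/3+O(1)|\le t$. So for a large constant $t_1$ and $t_1\le t\le L/6$,
$$1+n(\delta,t)\asymp1+tL^{1/\gamma-1}.$$
Hence $\Lambda$ is bounded for $\gamma\le1/2$, and $\Lambda\asymp L^{1-1/(2\gamma)}$ for $\gamma>1/2$. Also $n(\delta,t)\ge4$ for $t=C(1+L^{1-1/\gamma})$. This value is bounded for $\gamma\le1$ and is $o(\Lambda)$ for $\gamma>1/2$. Apply Theorems 2.5 and 2.13. □

The threshold separates familiar problems by their dimension.

**Example 3.2.** For the backward heat equation on the torus $(\mathbb R/2\pi\mathbb Z)^d$ at time one, the singular values are $e^{-j}$. Their multiplicity is the number $r_d(j)$ of representations of $j$ as a sum of $d$ squares. Condition (2.15) reads $r_d(j)=o(j)$. It holds for $d\le3$, since the divisor bound for $r_2$ gives $r_3(j)=O(j^{2/3})$. It fails for $d\ge4$, since $r_4(j)\ge8j$ for odd $j$ by Jacobi's formula. So for fixed $\eta\in(0,1]$ the rate $o(\delta^{2/3})$ is attainable exactly in dimensions $d\le3$.

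Harmonic continuation from a concentric sphere of radius $\varrho<1$ to the unit sphere has singular values $\varrho^j$. In the plane their multiplicity is at most two, and Proposition 3.1 applies with $\gamma=1$. In three dimensions the multiplicity is $2j+1$, so (2.15) fails.

### 3.2 A fitting functional independent of the operator

Fix an orthonormal basis $(\varphi_i)$ of $Y$, and let $\Pi_K$ be the orthogonal projection onto the span of its first $K$ elements. We consider operators with
$$\|(I-\Pi_K)F\|\le C_F\exp(-K^\vartheta)\quad\text{for all }K\in\mathbb N, \tag{3.1}$$
where $C_F,\vartheta>0$. For the Legendre basis of $L^2(-1,1)$ this includes all integral operators whose kernel is real analytic on the closed square.

**Theorem 3.3.** *There is a convex, Lipschitz continuous fitting functional $S$, depending only on the basis, with the following property. Let $B$ and $x^\dagger$ satisfy Assumption 2.1 and $\Lambda(\delta)/\ln L\to\infty$. Let $F^*F=B$, and let (3.1) hold. Then for sufficiently small $\delta$*
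$$\sup_{\|z-Fx^\dagger\|\le\delta}d_S(F,z)\le C\delta^{2/3}e^{-\Lambda(\delta)/50}.$$
*Given $B$ and $x^\dagger$, the threshold for $\delta$ depends on $F$ only through $C_F$ and $\vartheta$.*

*Proof.* As before it suffices to treat $\delta=2^{-l}$. Consider all integers $4\le K\le\delta^{-1/50}$ and all sets $J\subset\{1,\dots,K\}$ with $K^{\#J}\le\delta^{-1/50}$. For each pair take a $\delta K^{-2}$-net in the ball of radius $K\delta$ about $0$ in $\operatorname{span}\{\varphi_i:i\in J\}$, with at most $(1+2K^3)^{\#J}\le\delta^{-4/50}$ points. Let $\mathcal C_l$ be the union of these nets. For each $K$ there are at most $2\delta^{-1/50}$ sets $J$. So the norms of the elements of $\mathcal C_l$ sum to at most $2\delta^{43/50}$, and (2.12) holds. Let $S$ be generated by $(\mathcal C_l)$.

We apply Proposition 2.11 with $G=K:=\lfloor e^{\Lambda/50}\rfloor$. By (2.2), the rank $n$ of $P$ satisfies $K^n\le\delta^{-1/50}$. Since $K$ grows faster than every power of $L$, (3.1) gives $\|(I-\Pi_K)F\|\le\delta$ for small $\delta$. Each $u\in\mathcal R(P)$ equals $Fh$ with $\|h\|\le K^3\delta^{-1/3}\|u\|$. Therefore $\|\Pi_Ku\|\ge\|u\|/2$ for small $\delta$. Passing to the adjoint, $P:\mathcal R(\Pi_K)\to\mathcal R(P)$ has a right inverse of norm at most $2$.

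For $\|\xi\|\le\delta$, the equation $Pw=-P\xi$ thus has a solution in $\mathcal R(\Pi_K)$ whose coefficients have $\ell^1$-norm at most $2\sqrt K\delta\le K\delta$. This is a system of $n$ linear equations, so some solution of minimal $\ell^1$-norm has at most $n$ nonzero coefficients. It lies in one of the balls above, and a nearest net point satisfies (2.13). □

The condition on $\Lambda$ holds in Proposition 3.1(ii). If $A$ satisfies (3.1), the operators $F_\zeta=Ae^{D_\zeta}$ satisfy it with three times the constant. The lower bounds of Theorems 2.5 and 2.13 therefore remain valid when $\mathcal A_\eta$ is restricted to such operators.

### 3.3 Mildly ill-posed equations

The restriction $\eta\ge\delta^{1/3}$ in Theorem 2.13 cannot be relaxed in general. Below it, knowledge of the operator starts to pay off.

**Proposition 3.4.** *Let $\sigma_k\asymp k^{-b}$ with $b>0$, and let $x^\dagger\in\mathcal R(B^\mu)$ with a fixed $\mu\ge1$. For small $\delta$ and $\delta^{(2\mu-1)/(2\mu+1)}\le\eta\le1$,*
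$$E(\delta,\eta)\asymp E_{\rm norm}(\delta,\eta)\asymp\min\big\{\delta^{2/3},\sqrt{\eta\delta}\big\},$$
*where the constants may also depend on $\mu$.*

*Proof.* Since $\Lambda$ is bounded, Theorem 2.13 settles the case $\eta\ge\delta^{1/3}$. Let $\eta<\delta^{1/3}$ and $a:=\delta/\eta\le\delta^{2/(2\mu+1)}$.

For $\varepsilon:=R^{-4}\sqrt{\eta\delta}$ the interval (2.3) contains $[\sqrt a/R,R\sqrt a]$. For a large fixed $R$ we get $N\ge ca^{-1/(2b)}$, whereas $\ln(1/\varepsilon)=O(L)$. Proposition 2.8 gives $E\ge\varepsilon$ for small $\delta$.

For the upper bound let $Q$ be the spectral projection of $AA^*$ for $[0,a)$. Take
$$V:=a(Q+\eta I),\qquad S(y,z):=\langle V^{-1}(y-z),y-z\rangle,\qquad\alpha:=1 .$$
For $F=UA\in\mathcal A_\eta$ the minimizer is $x=A^*T^{-1}U^*z$, where $T:=AA^*+U^*VU$. From $AA^*+V\ge aI$ and $\|U^*VU-V\|\le2a\eta$ we get $T\ge aI/2$ for small $\delta$. Together with $T\ge AA^*$ this gives $\|A^*T^{-1}\|^2\le2/a$.

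With $w:=Av$ we have $x^\dagger=A^*w$ and $\|Qw\|\le Ca^{\mu-1/2}$. Hence
$$\|x-x^\dagger\|=\|A^*T^{-1}(U^*z-Ax^\dagger-U^*VUw)\|\le C\Big(\frac\delta{\sqrt a}+a^\mu+\eta\sqrt a\Big)\le3C\sqrt{\eta\delta}.$$
The last step uses the lower bound on $\eta$. □

## 4 Conclusions and open questions

Under Assumption 2.1, and uniformly over small rotations of the operator, the value of a free choice of fitting functional is governed by the number of singular values near $\delta^{1/3}$. For $\sigma_k\asymp\exp(-bk^\gamma)$ with $\gamma>1/2$, the framework of [5] contains convex methods that are faster than all norm-based ones. For $\gamma\le1/2$ even nonconvex and discontinuous functionals cannot improve the order.

The constructed functionals describe what a single Tikhonov functional can achieve, and we do not propose them for computation. Their gain in Proposition 3.1 is smaller than any power of $1/\delta$. It also needs a parameter choice that uses the true operator, by Remark 2.9. For smoother solutions, iterated methods and spectral cut-off remain faster.

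Theorem 2.13 leaves the constant in the exponent open. Does $\ln(\delta^{2/3}/E)/\sqrt{\ln(1/\delta)}$ converge for $\sigma_k=e^{-k}$ and fixed $\eta\in(0,1]$, and do convex functionals attain the limit?

Our functionals are also nonlocal. We do not know whether an integral functional $\int g(y,z)\,d\mu$, like the examples in [5], can beat all norms. Finally, Lemma 2.4 uses the smoothness of the penalty, so nonsmooth stabilizing functionals such as total variation need a different argument.
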